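\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pE}{\widetilde{\mathrm E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Statistical Query Lower Bounds Imply\\ Sum-of-Squares Lower Bounds with Latent Variables}
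\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-Squares (SoS) algorithms for robust statistics and mixture models search jointly for the parameters of a model and for latent variables attached to the samples, such as outlier indicators and cluster labels. Evidence about the limits of these algorithms comes mostly from Statistical Query (SQ) lower bounds for Non-Gaussian Component Analysis (NGCA). Diakonikolas, Karmalkar, Pang and Potechin proved an SoS lower bound for NGCA at degree about $\sqrt{\log n}$, for a program whose only unknown is the hidden direction. They left open whether outlier indicators make SoS stronger.

We prove a general transfer theorem. For testing problems on i.i.d.\ samples with mildly regular likelihood ratios, an SQ lower bound implies an SoS lower bound. The program may attach arbitrary latent variables to every sample and use every identity among them. It may also impose polynomial matrix inequalities that planted data satisfy with a margin. For NGCA with $k-1$ matching moments, SoS of degree $n^{\Omega(\eps)}$ fails with $n^{(1-\eps)k/2}$ samples, even when given outlier indicators, cluster labels and repaired points.

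The proof uses no graph matrices. We show that the negative part of a pseudo-calibrated moment matrix doubles in mean square, up to a negligible error, whenever the number of samples grows by a small fraction. Hardness bounds it at $2m$ samples, so it is tiny at $m$. A resampling argument then absorbs the latent variables, and a minimum modulus estimate makes positivity exact.
\end{abstract}

\section{Introduction}

Non-Gaussian Component Analysis (NGCA) asks for a hidden direction $v\in\R^n$ along which the data follow a known law $A$, the data being standard Gaussian on $v^\perp$. We write $P_v^A$ for this distribution. If $A$ has the same first $k-1$ moments as $\cN(0,1)$, efficient algorithms appear to need about $n^{k/2}$ samples, although $O(n)$ suffice statistically. Suitable choices of $A$ give hard instances of robust estimation, list decoding and mixture learning \cite{DKS17,DKS18,DKS19}.

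Many of the best algorithms for those tasks use the Sum-of-Squares (SoS) hierarchy \cite{HL18,KSS18}, so one would like to know whether SoS itself can beat $n^{k/2}$. This depends on how the problem is written down. Adding variables can make a proof system much stronger, and the programs in use have several new variables for each sample.

\paragraph{Example 1: Outliers and clusters.}
A program for robust mean estimation has a bit $w_u$ and a repaired point $x_u'$ for each sample $x_u$. It requires that $w_u(x_u-x_u')=0$, that most bits equal $1$, and that the repaired points have bounded moments. A clustering program has a label for each sample. In the intended solution these are random or discontinuous functions of $\ip{x_u,v}$, so they cannot simply be replaced by polynomials in $v$.

\paragraph{Example 2: Intermediate computations.}
To fit a neural network, or to solve noisy equations modulo $q$, one introduces a variable for each activation or carry bit on each sample. The intended values can be arbitrary efficiently computable functions of the parameter and the sample.

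\paragraph{The testing problem.}
Both examples concern the following task.

\begin{problem}[Planted testing]\label{prob}
Let $Q$ be a distribution on $\cX$, let $(P_\theta)_{\theta\in\Theta}$ be alternatives, and let $\pi$ be a prior on $\Theta$. Given $x=(x_1,\dots,x_m)$, decide whether $x\sim Q^m$ (\emph{null}), or $\theta\sim\pi$ and $x\sim P_\theta^m$ (\emph{planted}).
\end{problem}

One writes polynomial constraints that planted data can satisfy, and hopes that SoS refutes them on null data. In both examples the intended solution is \emph{local}: each variable is determined by $\theta$, one sample, and randomness private to that sample.

\paragraph{Prior Evidence of Hardness.}
Statistical Query (SQ) lower bounds are known for many instances of Problem~\ref{prob} \cite{FGRVX17,FPV18,DKS17}. They are essentially equivalent to lower bounds against low-degree polynomials \cite{BBHLS21}. They also apply to certain stochastic convex programs, with losses depending on the dimension or geometry of the program \cite{FPV18,FGV17}. Hopkins et al.\ \cite{HKPRSS17} reduced SoS to low-degree spectral methods for problems robust to subsampling, and conjectured that low-degree polynomials predict the power of SoS.

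Average-case SoS lower bounds have mostly been proved one problem at a time, by pseudo-calibration \cite{BHKKMP16} followed by a factorization into graph matrices \cite{GJJPR20,PR20}. The closest work is that of Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP24}. They showed that SoS of degree $o(\sqrt{\eps\log n/\log\log n})$ fails on NGCA with $n^{(1-\eps)k/2}$ samples when the only variable is $v$. In discussing robust mean estimation, they point out that their result does not cover corruption indicators, and they expect that such variables add little power.

\paragraph{Informal Main Result.}
We confirm this expectation, for all local variables and for SQ-hard problems in general. The formal statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:sq}.

\begin{theorem}[Main Theorem, Informal]
Suppose that the likelihood ratios $dP_\theta/dQ$ lie between $1/B$ and $B$, and that the correlation of two random alternatives has $d$-th absolute moment at most $m^{-d}$. Consider a program of size at most $B$ with a local intended solution. Assume that on planted data this solution satisfies the equations exactly, and satisfies the inequalities with a margin except with probability $2^{-d}$. Then with high probability SoS of degree $d^{\Omega(1)}/\log B$ does not refute the program on $m$ null samples.
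\end{theorem}

The correlation hypothesis is the usual route to SQ lower bounds, and it also follows from an SQ lower bound. The conclusion holds with no restriction on the coefficients of the refutation.

\begin{remark}[Scope]
The lower bound on the likelihood ratio amounts to mixing in a $1/B$ fraction of null samples. This is harmless in robust statistics, but it excludes noiseless systems in which every equation must hold, such as the one in \cite{GJJPR20}. Cardinality constraints are written as inequalities, and the slack matrices encoding matrix inequalities are allowed polynomially many columns. The exponent of $d$ is not optimal. Finally, \cite{DKPP24} does not assume that $A$ has a density, whereas we do.
\end{remark}

\paragraph{Applications to Robust Statistics and Mixture Models.}
Table~\ref{tab} lists consequences for programs with outlier indicators, labels and repaired points. To our knowledge these are the first SoS lower bounds for such programs that reach the SQ exponents. The second row gives a limit on certifying that small subsets of a Gaussian sample have small mean, a task closely related to those studied in \cite{DHPT25}.

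\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Task & What SoS cannot rule out on $\cN(0,\Id)$ data & Samples\\
\midrule
Robust mean, $\Sigma\preceq\Id$ & a clean mean of norm $\Omega(\sqrt\tau)$ & $n^{2(1-\eps)}$\\
List decoding & an $\alpha$ fraction with mean of norm $\Omega_j(\alpha^{-1/j})$ & $n^{(1-\eps)(j+1)/2}$\\
Robust covariance & a clean covariance with an eigenvalue below $1/2$ & $n^{2(1-\eps)}$\\
Mixture of $r$ Gaussians & $r$ separated clusters & $n^{(1-\eps)r}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds at degree $n^{\Omega(\eps)}$. The contamination rate is $\tau$.}\label{tab}
\end{table}

\subsection{Technical Overview of the Lower Bound}

\paragraph{Doubling.}
Let $\Lambda$ be the pseudo-calibrated moment matrix, truncated to terms involving at most $d$ samples. If a matrix $G$ has low degree in the samples, then $\E\ip{G^\top G,\Lambda}$ is a planted expectation of a square, so it is nonnegative. The difficulty is that the negative part $Y$ of $\Lambda$ need not be such a square.

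Add a few more samples, and average over the choice of the original subset. The average of $Y$ splits as $\bar F^2+V$, where $\bar F$ is the average of $\sqrt Y$ and $V\succeq0$. Averaging makes $\bar F$ nearly low-degree, so $\bar F^2$ detects almost no negativity. The remainder $V$ has at most half the mean square of $Y$. Hence the larger moment matrix must have twice as much negative part in mean square. This cannot continue for long.

Approximating the square root of a PSD-valued function by a low-degree polynomial is an idea of Lee, Raghavendra and Steurer \cite{LRS15}. See Kothari and Lin \cite{KL26} for recent exponential lower bounds in that setting. Subsampling is used in \cite{HKPRSS17}. We do not rely on the results of these papers.

\paragraph{Latent variables.}
The moment matrix is indexed by functions of $\theta$, and with latent variables these functions depend on the data. We therefore draw each sample in two steps: first a pool of polynomially many candidates, then a uniform member of the pool. Given the pools, the latent variables of all candidates are fixed functions of the secret and the private randomness. The problem remains hard after this conditioning.

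\paragraph{Removing the error.}
An approximately PSD matrix does not yet solve the program. We put the fixed functions in radial isotropic position and multiply the planted signal by a parameter $\lambda$. Each quadratic form of the moment matrix is analytic in $\lambda$ and is not small at $0$. It therefore cannot be extremely small on a whole interval near $1$. Averaging over this interval gives an eigenvalue lower bound that exceeds all the errors.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} states the main theorem. Sections~\ref{sec:thin}, \ref{sec:pool} and~\ref{sec:error} carry out the three steps above, and Section~\ref{sec:together} finishes the proof. Section~\ref{sec:apps} contains the applications.

\section{Technical Preliminaries and Formal Statement of Main Result}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for $L^q$ norms. A symmetric matrix is $M=M_+-M_-$ with $M_\pm\succeq0$ and $M_+M_-=0$. For a polynomial $f$, the sum of the absolute values of its coefficients is $|f|_1$. This norm is submultiplicative. The symbol $\log$ denotes the base-$2$ logarithm.

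A function on a product probability space has \emph{sample degree} at most $r$ if it is a sum of functions of at most $r$ coordinates. The operator $T_z$ multiplies the degree-$j$ part of the orthogonal (Efron--Stein) decomposition by $z^j$. For $z\in[0,1]$ it is a Markov operator.

\subsection{Problem Statement and Sum-of-Squares Solutions}
Let $L_\theta=dP_\theta/dQ$ and $\chi(\theta,\theta')=\E_Q[L_\theta L_{\theta'}]-1$.

\begin{definition}
Problem~\ref{prob} is \emph{$B$-regular} if $L_\theta\ge1/B$ and $\|L_\theta\|_4\le B$ for all $\theta$. It is \emph{$(m,d)$-hard} if $\E|\chi(\theta,\theta')|^d\le m^{-d}$ for independent $\theta,\theta'\sim\pi$.
\end{definition}

\begin{definition}[Local program]
A \emph{local witness} is a measurable map $\phi:\Theta\times\cX\times[0,1]\to\R^s$. Its possible values on an input $x$ form the set
\[
\cW_x=\big\{(\phi(\theta,x_u,\omega_u))_{u\in[m]}:\ \theta\in\Theta,\ \omega\in[0,1]^m\big\}.
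\]
The \emph{planted solution} is the random point of $\cW_x$ obtained from planted $(\theta,x)$ and independent uniform $\omega$.

Let $H(y)$ be a symmetric $p\times p$ matrix of polynomials in $y\in\R^{m\times s}$. The \emph{local program} of $(\phi,H)$ has variables $y$ and $R\in\R^{p\times3p^3}$, and the following axioms.
\begin{enumerate}
\item (Identities) $f(y)=0$ for every polynomial $f$ vanishing on $\cW_x$.
\item (Inequalities) $\Id-H(y)=RR^\top$.
\end{enumerate}
A \emph{degree-$D$ pseudo-expectation} is a linear functional $\pE$ on polynomials that vanishes on the ideal generated by the axioms, with $\pE[1]=1$ and $\pE[f^2]\ge0$ whenever $\deg f\le D$.
\end{definition}

Global unknowns such as $v$ are coordinates of $\phi$ that depend only on $\theta$. The data can enter $H$ through coordinates that depend only on $x_u$. Several scalar or matrix inequalities are combined by making $H$ block diagonal. Since each block is a sum of squares modulo the axioms, products of inequalities are respected as well. An inequality $f(y_u)\ge0$ that the witness always satisfies is included by adding $\sqrt f$ as a coordinate.

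\subsection{Main Result}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $B\ge3$, $D\ge2$ and $d\ge C(D\log B)^{18}$ be integers. Suppose that:
\begin{enumerate}
\item the testing problem is $B$-regular and $(m,d)$-hard;
\item $m,s,p\le B$, the coordinates of $\phi$ lie in $[-B,B]$, and each entry $f$ of $H$ has $\deg f\le D$ and $|f|_1\le B^D$;
\item the planted solution satisfies $\|H(y)\|\le1-1/D$ with probability at least $1-2^{-d}$.
\end{enumerate}
Then with probability at least $1-1/B$ over $x\sim Q^m$, the local program of $(\phi,H)$ has a degree-$D$ pseudo-expectation.
\end{theorem}

\subsection{Analytic Preliminaries}
Besides Stein's interpolation theorem \cite{Ste56}, we use two classical facts.

\begin{fact}[Radial isotropic position; {\cite{Tyl87,For02}}, and {\cite{DPS15}} for general laws]\label{fact:forster}
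Let $z$ be a nonzero random vector in $\R^q$ with $\Pr[z\in W]<\dim W/q$ for every subspace $0\ne W\ne\R^q$. Then for some invertible $T$, the unit vector $Tz/\|Tz\|$ has second moment matrix $\Id/q$.
\end{fact}

\begin{fact}[Minimum modulus; {\cite[Ch.~I, Theorem 11]{Lev64}}]\label{fact:cartan}
Let $f$ be holomorphic on $|z|\le2e$, with $f(0)=1$ and $|f|\le\Gamma$, and let $0<\eta\le1$. Outside a family of discs whose radii sum to at most $4\eta$, every $|z|\le1$ satisfies $|f(z)|\ge\Gamma^{-2-\ln(3e/(2\eta))}$.
\end{fact}

\section{Approximate PSDness via Thinning}\label{sec:thin}

In this section $x=(x_u)_{u\in[m']}$ has independent coordinates with finite ranges, and $\vartheta$ is an independent random parameter. Let $\ell_{\vartheta,u}\ge-1$ be uniformly bounded mean-zero functions of $x_u$. Let $\Psi(\vartheta)\in\R^N$ be bounded. For $S\subseteq[m']$, the pseudo-calibrated density and moment matrix are
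\begin{equation}\label{eq:calib}
\mu_S=\sum_{U\subseteq S,\ |U|\le d}\ \prod_{u\in U}\ell_{\vartheta,u}(x_u),
\qquad
\Lambda_S=\E_\vartheta[\mu_S\Psi\Psi^\top].
\end{equation}
Because the $\ell_{\vartheta,u}$ have mean zero,
\begin{align}
\E[\Lambda_{S'}\mid x_S]&=\Lambda_S &&\text{if }S\subseteq S',\label{eq:mart}\\
\E_x[\mu_Sf]&=\E_x\Big[f\prod_{u\in S}(1+\ell_{\vartheta,u})\Big] &&\text{if $f$ has sample degree at most }d.\label{eq:true}
\end{align}
The main result of the section is the following.

\begin{proposition}\label{prop:psd}
There is an absolute constant $C_0$ such that, if $J\ge1$ is an integer, $d\ge C_0J^3$, and $S$ is a uniformly random subset of $[m']$, then
\[
\E\|(\Lambda_S)_-\|_F^2\le13N^2\,2^{-J}\,\E\|\Lambda_{[m']}\|_F^2 .
\]
\end{proposition}

\subsection{The Variance of a Square Root}

\begin{lemma}\label{lem:half}
Let $Y$ be a bounded random PSD matrix, and let $V=\E Y-(\E\sqrt Y)^2$. Then $V\succeq0$ and $\|V\|_F^2\le\frac12\E\|Y\|_F^2$.
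\end{lemma}

\begin{proof}
Put $F=\sqrt Y$, $\bar Y=\E Y$ and $G=\sqrt{\bar Y}$. Since $V=\E(F-\E F)^2$, we have $0\preceq V\preceq\bar Y$ and $V\preceq\E(F-G)^2$. Let $(a_i,e_i)$ and $(b_j,f_j)$ be orthonormal eigensystems of $F$ and $G$. All the eigenvalues are nonnegative, so
\[
\tr\big[\bar Y(F-G)^2\big]=\sum_{i,j}b_j^2(a_i-b_j)^2\ip{e_i,f_j}^2
\le\sum_{i,j}(a_i^2-b_j^2)^2\ip{e_i,f_j}^2=\|Y-\bar Y\|_F^2 .
\]
Therefore $\|V\|_F^2\le\tr[\bar YV]\le\E\|Y\|_F^2-\|\bar Y\|_F^2$. Now add the inequality $\|V\|_F^2\le\|\bar Y\|_F^2$.
\end{proof}

\subsection{Thinning Lowers the Degree}
We need a low-degree approximation in $L^4$, because it will be squared. The second step of the proof is a version of Meyer's heat-smoothing inequality \cite{Mey84}; see also \cite{MN14}.

\begin{lemma}\label{lem:smooth}
Let $S\subseteq S'$ omit each element of a fixed set $S'$ independently with probability $\sigma\in(0,1)$. Let $f(S,x_S)$ be real-valued, and let $\bar f=\E_Sf$. For each integer $r\ge0$ there is a function $g$ of sample degree at most $r$ with
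\[
\|\bar f-g\|_4\le e^{-c\sigma^2r}\|f\|_4 .
\]
Here $c>0$ is absolute, and the norm of $f$ is taken over both $S$ and $x$.
\end{lemma}

\begin{proof}
\textbf{1. We show that $\|T_{z_0}\bar f\|_4\le\|f\|_4$ for $z_0=1+\sigma/5040$.}
The map $f\mapsto T_{z_0}\bar f$ is a tensor product of one-coordinate maps. By Fubini's theorem it suffices to treat one coordinate.

Let $b$ be the value of $f$ when the coordinate is omitted, and $f_1(x)$ its value otherwise. Write $\bar f=\sigma b+(1-\sigma)f_1=a+h$ with $a=\E\bar f$, and put $t=b-\bar f$. The function $\xi\mapsto\xi^4$ lies above its tangent at $\bar f$. At $\xi=b$ the gap is
\[
t^2(6b^2-8bt+3t^2)\ge\tfrac15t^2(b^2+t^2).
\]
Hence $\|f\|_4^4-\|\bar f\|_4^4\ge\sigma\beta/5$, where $\beta=\E[b^2t^2+t^4]$.

Since $h=\E t-t$ and $a=b-\E t$, we have $\E h^2\le\E t^2$, $\E h^4\le16\E t^4$ and $a^2\le2b^2+2\E t^2$. Thus $a^2\E h^2+\E h^4\le18\beta$. For $1\le z\le2$ it follows that
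\[
\frac{\partial}{\partial z}\E(a+zh)^4=12za^2\E h^2+12z^2a\E h^3+4z^3\E h^4\le56\,(a^2\E h^2+\E h^4)\le1008\beta .
\]
Integrating from $1$ to $z_0$ proves the claim.

\textbf{2. We approximate $\bar f$.}
Normalize so that $\|f\|_4=1$. By duality, it suffices to bound $|\E[\bar fh]|$ for every $h$ with $\|h\|_{4/3}\le1$ that is orthogonal to all functions of sample degree at most $r$. Define
\[
U(\zeta)=\E\big[h\cdot T_{e^{-\zeta}}T_{z_0}\bar f\big].
\]
This is a polynomial in $e^{-\zeta}$ divisible by $e^{-r\zeta}$, and $U(\ln z_0)=\E[\bar fh]$.

The operator $T_{e^{-\zeta}}$ contracts $L^\infty$ for $\zeta\ge0$ and is unitary on $L^2$ for imaginary $\zeta$. For $\rho>0$, apply Stein's interpolation theorem to the family with $\zeta=\rho e^{\pm i\pi w/2}$, $0\le\operatorname{Re}w\le1$. At $w=1/2$ it shows that $T_{e^{-\zeta}}$ contracts $L^4$ when $\arg\zeta=\pm\pi/4$. By the semigroup property this holds on the whole sector $|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta$. So $|U|\le1$ on that sector.

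The part of the line $\operatorname{Re}\zeta=\pi$ in the sector covers the circle $|e^{-\zeta}|=e^{-\pi}$. The Schwarz lemma therefore gives $|U|\le e^{-\pi r}$ on $\operatorname{Re}\zeta=2\pi$. Consequently $|U(\zeta)e^{r\zeta^2/(4\pi)}|\le1$ on the boundary of the triangle $|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\le2\pi$. By the maximum principle, $|U(\ln z_0)|\le e^{-r(\ln z_0)^2/(4\pi)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:psd}}

\begin{proof}
Let $\sigma=1-2^{-1/J}\ge1/(2J)$. Start from $S_J=[m']$, and obtain $S_j$ by omitting each element of $S_{j+1}$ independently with probability $\sigma$. Then $S_0$ is uniform. Put
\[
a_j=\E\|(\Lambda_{S_j})_-\|_F^2,\qquad K^2=\E\|\Lambda_{[m']}\|_F^2 .
\]
By \eqref{eq:mart}, $\E\|\Lambda_S\|_F^2\le K^2$ for every $S$.

Fix $j<J$. Let $Y=(\Lambda_{S_j})_-$, $F=\sqrt Y$ and $\Lambda'=\Lambda_{S_{j+1}}$. A bar denotes expectation conditional on $(S_{j+1},x)$. With $V=\bar Y-\bar F^2$, equation \eqref{eq:mart} gives
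\begin{equation}\label{eq:split}
a_j=-\E\ip{Y,\Lambda_{S_j}}=-\E\ip{\bar Y,\Lambda'}=-\E\ip{\bar F^2,\Lambda'}-\E\ip{V,\Lambda'} .
\end{equation}
By Lemma~\ref{lem:half} and Cauchy--Schwarz,
\[
-\E\ip{V,\Lambda'}\le\E\ip{V,\Lambda'_-}\le\sqrt{a_ja_{j+1}/2}\le\tfrac12a_j+\tfrac14a_{j+1}.
\]

Each entry of $F$ has $L^4$ norm at most $\sqrt K$. Apply Lemma~\ref{lem:smooth} to each entry, conditionally on $S_{j+1}$, with $r=\lfloor d/2\rfloor$. If $C_0$ is large, we obtain a matrix $G$ of sample degree at most $d/2$ such that each entry of $\bar F-G$ has $L^4$ norm at most $2^{-J}\sqrt K$. By \eqref{eq:true},
\[
\E\ip{G^\top G,\Lambda'}=\E\Big[\|G\Psi\|^2\prod_{u\in S_{j+1}}(1+\ell_{\vartheta,u})\Big]\ge0 .
\]
Moreover $\|\bar F^2-G^\top G\|_F\le\|\bar F-G\|_F(\|\bar F\|_F+\|G\|_F)$, and the right side has $L^2$ norm at most $3N^22^{-J}K$. Hence $-\E\ip{\bar F^2,\Lambda'}\le3N^22^{-J}K^2$.

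Substituting both bounds into \eqref{eq:split} yields $a_j\le\frac12a_{j+1}+6N^22^{-J}K^2$. Since $a_J\le K^2$, the proposition follows.
\end{proof}

\section{Latent Variables via Resampling}\label{sec:pool}

Proposition~\ref{prop:psd} requires $\Psi$ to be independent of the data. We now arrange this for a local witness. Throughout Sections~\ref{sec:pool} and~\ref{sec:error}, the problem is $B$-regular and $(m,d)$-hard, $m,s\le B$, and $\phi$ takes values in $[-B,B]^s$.

\subsection{Pools}
Let $M=B^{16}$. Draw the following independently:
\begin{itemize}
\item an array $X=(X_{u,j})_{u\in[2m],\,j\in[M]}$ of i.i.d.\ samples from $Q$;
\item uniform indices $\iota\in[M]^{2m}$;
\item a uniform $m$-element set $S\subseteq[2m]$.
\end{itemize}
Then $x=(X_{u,\iota_u})_{u\in S}$, listed in increasing order of $u$, has law $Q^m$. We will condition on $X$ and apply Section~\ref{sec:thin} to $\iota$. The parameter is $\vartheta=(\theta,\omega_1,\dots,\omega_{2m})$, with $\theta\sim\pi$ and $\omega$ uniform. Set
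\[
Z_{\theta,u}=\frac1M\sum_jL_\theta(X_{u,j}),\qquad
\ell_{\theta,u}(j)=\frac{L_\theta(X_{u,j})}{Z_{\theta,u}}-1,\qquad
c_u(\theta,\theta')=\frac1M\sum_j\ell_{\theta,u}(j)\ell_{\theta',u}(j).
\]
Let $\mu_S^\lambda$ be the density in \eqref{eq:calib} for the functions $\lambda\ell_{\theta,u}(\iota_u)$. For a function $f$ of $\vartheta$, define
\[
\cE_\lambda[f]=\E_\vartheta[\mu_S^\lambda f],\qquad
\cE[f]=\avg_{\lambda\in I}\cE_\lambda[f],\qquad I=[1-B^{-2},1].
\]
These functionals depend on $(X,\iota,S)$. The next two lemmas show that resampling preserves hardness and nearly preserves the planted distribution.

\begin{lemma}\label{lem:poolhard}
Let $\Psi(\vartheta)$ be a vector that may depend on $X$, with $\|\Psi\|\le1$. Write $\E_\vartheta[\mu^\lambda_{S'}\Psi\Psi^\top]=\sum_j\lambda^j\Lambda^{(j)}$ for a set $S'\subseteq[2m]$. Then $\sum_j144^j\,\E_{X,\iota}\|\Lambda^{(j)}\|_F^2\le e^{576}$.
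\end{lemma}

\begin{proof}
Fix $\theta,\theta',u$ and abbreviate the corresponding quantities by $L,L',Z,Z'$. We have $ZZ'\ge B^{-2}$ and $\|LL'\|_2\le B^2$. Thus
\[
|c_u-\chi|\le B^2\Big|\frac1M\sum_j(LL')(X_{u,j})-\E_Q LL'\Big|+B^4|ZZ'-1| .
\]
Also $\E|ZZ'-1|\le\|Z-1\|_2\|Z'\|_2+\|Z'-1\|_2\le2B^2/\sqrt M$. So $\E_X|c_u-\chi|\le3B^6/\sqrt M\le1/m$.

By orthogonality, for $j\le d$,
\[
\E_\iota\|\Lambda^{(j)}\|_F^2=\sum_{U\subseteq S',\,|U|=j}\E_{\vartheta,\vartheta'}\Big[\ip{\Psi(\vartheta),\Psi(\vartheta')}^2\prod_{u\in U}c_u\Big]
\le\sum_{|U|=j}\E_{\theta,\theta'}\prod_{u\in U}|c_u| .
\]
The rows of $X$ are independent. By hardness, the mean of the right side is therefore at most $\binom{2m}j\E(|\chi|+1/m)^j\le4^j/j!$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:pooltrue}
Fix $\theta$, $S$ and $\lambda\in I$. Draw $X$, and then independently set $\iota_u=j$ with probability $(1+\lambda\ell_{\theta,u}(j))/M$. The resulting law of $x$ has density at most $e^2$ with respect to $P_\theta^m$.
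\end{lemma}

\begin{proof}
The coordinates of $x$ are independent. With respect to $Q$, each has density
\[
\xi\mapsto1-\lambda+\lambda L_\theta(\xi)\,\E[1/Z_{\theta,u}\mid X_{u,1}=\xi].
\]
Replace the first summand $L_\theta(X_{u,1})$ in $Z_{\theta,u}$ by $1/B$, and call the result $Z_0$. Then $Z_{\theta,u}\ge Z_0\ge1/B$, and
\[
\E[1/Z_0]\le1+B\E|Z_0-1|\le1+B\big(1/M+B/\sqrt M\big)\le1+1/B .
\]
Since $1-\lambda\le L_\theta/B$, the density is at most $(1+2/m)L_\theta$.
\end{proof}

\subsection{Choosing a Basis}
Given $X$, call the coordinates of all the vectors $\phi(\theta,X_{u,j},\omega_u)/B$ the \emph{pool variables}. They are at most $2B^{18}$ functions of $\vartheta$, with values in $[-1,1]$. Let $\mathrm{mon}_r(\vartheta)$ be the vector of their monomials of degree at most $r$, padded with zeros to length $B^{19r}$. Put $N=B^{19D}$.

These functions may be badly conditioned. We fix this by restricting to a subspace and rescaling, as in the Forster decompositions of \cite{DKT21}.

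\begin{lemma}\label{lem:basis}
For each $X$ there are a bounded function $g(\vartheta)\ge0$ and a vector $\psi(\vartheta)$ of length at most $N$ such that $\|\psi\|\le1$ and $\E_\vartheta\psi\psi^\top\succeq\Id/N$. Moreover, every polynomial $f$ of degree at most $D$ in the pool variables satisfies $gf=\ip{a_f,\psi}$ for some vector $a_f$, and $a_1\ne0$.
\end{lemma}

\begin{proof}
Let $z=\mathrm{mon}_D$, which is never zero. Choose a nonzero subspace $W$ of least dimension with $\Pr[z\in W]\ge\dim W/N$. Every proper nonzero subspace $W'$ of $W$ then has $\Pr[z\in W'\mid z\in W]<\dim W'/\dim W$.

Let $T:W\to\R^{\dim W}$ be given by Fact~\ref{fact:forster} for the conditional law. Set $g=1/\|Tz\|$ and $\psi=gTz$ when $z\in W$, and set both to zero otherwise. Then $\E\psi\psi^\top=\Pr[z\in W]\,\Id/\dim W$ and $gz=T^{-1}\psi$. In particular $g=\ip{a_1,\psi}$ is bounded, and it is not identically zero.
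\end{proof}

\section{Error Analysis}\label{sec:error}

We now obtain exact positivity in the presence of one scalar inequality.

\begin{proposition}\label{prop:one}
There is an absolute constant $C_1$ such that the following holds for $d\ge C_1D^6\log^9B$. Let $\Phi(y)$ be a polynomial with $\deg\Phi\le D$ and $|\Phi|_1\le B^D$. Suppose the planted solution satisfies $|\Phi|\le1/4$ with probability at least $1-2^{-d}$. Then with probability at least $1-1/B$ over $x\sim Q^m$, there is a finite signed measure $\nu$ of total mass $1$ on $\cW_x$ with
\[
\int f^2\,d\nu\ge0\quad\text{and}\quad\int(1-\Phi)f^2\,d\nu\ge0\qquad\text{whenever }\deg f\le D .
\]
\end{proposition}

\begin{proof}
Use the construction of Section~\ref{sec:pool}. Evaluate all polynomials at $y(\vartheta)=(\phi(\theta,X_{u,\iota_u},\omega_u))_{u\in S}\in\cW_x$. We will take $\nu$ proportional to the functional $f\mapsto\cE[g^2f]$.

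Set $\Gamma=e^{290}BN$ and
\[
\kappa=\frac1{8N}\,\Gamma^{-2-\ln(24eB^2)} .
\]
Let $t$ be the least positive integer with $20\cdot4^{-t}\le\kappa/(4B)$, and put $N_1=B^{19Dt}$. Then $t=O(D\log^2B)$ and $\log N_1=O(D^2\log^3B)$.

\textbf{1. Approximate positivity.}
Let $\Psi=\psi\otimes\mathrm{mon}_{Dt}/\sqrt{N_1}$. It has norm at most $1$ and length at most $N_1^2$. Define
\[
\Delta=N_1^2\,\avg_{\lambda\in I}\big\|(\cE_\lambda[\Psi\Psi^\top])_-\big\|_F .
\]
A uniform subset of $[2m]$ has size $m$ with probability at least $1/(2m+1)$. So Proposition~\ref{prop:psd} and Lemma~\ref{lem:poolhard} give
\[
(\E\Delta)^2\le13(2m+1)e^{576}N_1^8\,2^{-J}\qquad\text{if }d\ge C_0J^3 .
\]
For large $C_1$ we may take $J$ to be a large multiple of $D^2\log^3B$. This gives
\begin{equation}\label{eq:delta}
(N+2)\E\Delta\le\kappa/(4B).
\end{equation}

Let $a$ be a unit vector, and let $\rho$ be a real univariate polynomial with $\deg\rho\le t$ and $|\rho|_1\le3^t$. In the pool variables, $\Phi$ has coefficient norm at most $B^{2D}$. Hence $\ip{a,\psi}\rho(2\Phi)=\ip{b,\Psi}$ for some $b$ with $\|b\|^2\le N_1(6B^{2D})^{2t}\le N_1^2$. It follows that, simultaneously for all such $a$ and $\rho$,
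\begin{equation}\label{eq:approx}
\avg_{\lambda\in I}\Big(\cE_\lambda\big[\ip{a,\psi}^2\rho(2\Phi)^2\big]\Big)_-\le\Delta .
\end{equation}

\textbf{2. A high moment of $\Phi$ is small.}
Let $\Upsilon=\cE[\|\psi\|^2(2\Phi)^{2t}]$. For fixed $X,S,\vartheta$, the function in brackets has sample degree at most $2Dt\le d$ in $\iota$. Apply \eqref{eq:true}, then $\|\psi\|\le1$, then Lemma~\ref{lem:pooltrue}. We obtain
\[
\E\Upsilon\le e^2\big(4^{-t}+2^{-d}(2B^{2D})^{2t}\big)\le20\cdot4^{-t}\le\kappa/(4B).
\]
Complete a unit vector $a$ to an orthonormal basis, and apply \eqref{eq:approx} with $\rho(z)=z^t$ to the basis vectors. This gives
\begin{equation}\label{eq:high}
\Upsilon+N\Delta\ge0,\qquad\cE\big[\ip{a,\psi}^2(2\Phi)^{2t}\big]\le\Upsilon+N\Delta .
\end{equation}
By \eqref{eq:delta} and Markov's inequality, with probability at least $1-1/(2B)$,
\begin{equation}\label{eq:good}
\Upsilon+(N+2)\Delta\le\kappa,\qquad\text{and hence also}\qquad2\Delta\le\kappa .
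\end{equation}

\textbf{3. A lower bound on the eigenvalues.}
Apply Lemma~\ref{lem:poolhard} to $\psi$. With probability at least $1-1/(2B)$, for every $j$ the coefficient of $\lambda^j$ in $\cE_\lambda[\psi\psi^\top]$ has norm at most $12^{-j}e^{288}\sqrt{2B}$. In that case $\|\cE_\lambda[\psi\psi^\top]\|\le e^{290}B$ for all complex $|\lambda|\le6$. Assume from now on that this event and \eqref{eq:good} both hold.

For a unit vector $a$, let $h(\lambda)=\cE_\lambda[\ip{a,\psi}^2]$. By Lemma~\ref{lem:basis}, $h(0)\ge1/N$. Apply Fact~\ref{fact:cartan} to $h/h(0)$ with $\eta=B^{-2}/16$. The exceptional discs cover at most half of $I$, and $|h|\ge8\kappa$ on the rest of $I$. By \eqref{eq:approx} with $\rho=1$,
\begin{equation}\label{eq:lower}
\cE[\ip{a,\psi}^2]=\avg_I|h|-2\avg_Ih_-\ge4\kappa-2\Delta\ge3\kappa .
\end{equation}

\textbf{4. The inequality $\Phi\le1$.}
The monic polynomial $z^{2t}-z+1$ is positive on $\R$, and its roots have modulus at most $2$. Choose one root from each conjugate pair, and take the real and imaginary parts of the monic polynomial with these roots. This gives $z^{2t}-z+1=\rho_1^2+\rho_2^2$ with $\deg\rho_i\le t$ and $|\rho_i|_1\le3^t$. Thus
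\[
2(1-\Phi)=1+\rho_1(2\Phi)^2+\rho_2(2\Phi)^2-(2\Phi)^{2t}.
\]
Combining \eqref{eq:approx}--\eqref{eq:lower}, every unit vector $a$ satisfies
\[
2\,\cE\big[(1-\Phi)\ip{a,\psi}^2\big]\ge3\kappa-2\Delta-(\Upsilon+N\Delta)\ge2\kappa .
\]

If $\deg f\le D$, then $g^2f^2=\ip{a_f,\psi}^2$. Also $\cE[g^2]>0$ by \eqref{eq:lower}. So $f\mapsto\cE[g^2f]/\cE[g^2]$ defines the required measure. Its existence is a property of $x$ alone, and we have shown that it holds with probability at least $1-1/B$.
\end{proof}

\section{Putting Things Together: Proof of Theorem~\ref{thm:main}}\label{sec:together}

It remains to derive the matrix inequality, together with its slack matrix, from one scalar inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j=\lceil D\log B\rceil$, $\Phi=\tr H^{2j}$ and $D'=4jD^2$. Then $\deg\Phi\le2jD$ and $|\Phi|_1\le(B^{D+1})^{2j}\le B^{D'}$. Whenever $\|H\|\le1-1/D$, we have $0\le\Phi\le Be^{-2\log B}\le1/4$. Since $D'^6\log^9B=O((D\log B)^{18})$, Proposition~\ref{prop:one} applies with $D'$ in place of $D$. Let $\nu$ be the measure it provides.

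Adjoin a variable $z$ with $z^2=1-\Phi$. Every polynomial in $(y,z)$ reduces uniquely to the form $f_0(y)+zf_1(y)$. Assign it the value $\int f_0\,d\nu$. Its square then receives the value $\int(f_0^2+(1-\Phi)f_1^2)\,d\nu$, which is nonnegative if $f_0$ and $f_1$ have degree at most $D'$.

By the AM--GM inequality, the univariate polynomial $h^{2j}-2jh+2j-1$ is nonnegative. So it equals $\rho_1(h)^2+\rho_2(h)^2$ with $\deg\rho_i\le j$. Let $K=H^j$, so that $\Phi=\tr K^2$. Modulo $z^2=1-\Phi$,
\[
2j(\Id-H)=\rho_1(H)^2+\rho_2(H)^2+z^2\Id+\big(\tr(K^2)\Id-K^2\big).
\]
By Lagrange's identity, the last term equals
\[
\sum_{l}\sum_{a<b}(K_{al}e_b-K_{bl}e_a)(K_{al}e_b-K_{bl}e_a)^\top .
\]
Thus $\Id-H=R(y,z)R(y,z)^\top$ for a polynomial matrix with at most $3p+p\binom p2\le3p^3$ columns. Pad it with zero columns. If $z$ is given degree $jD$, all its entries have degree at most $jD$.

Define $\pE$ by substituting $R=R(y,z)$ and applying the functional above. The substitution annihilates $\Id-H-RR^\top$. All multiples of the identities are annihilated too, because $\nu$ is supported on $\cW_x$. Finally, a polynomial of degree at most $D$ in $(y,R)$ reduces to $f_0+zf_1$ with $\deg f_i\le jD^2\le D'$. Its square therefore has nonnegative value.
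\end{proof}

\section{Applications to Statistical Queries, Robust Statistics and Mixture Models}\label{sec:apps}

\subsection{From Statistical Queries to Sum-of-Squares}
An SQ algorithm with tolerance $\gamma$ adaptively submits functions $\cX\to[0,1]$ and receives their means with adversarial error at most $\gamma$. The following minimax argument is standard in the SQ literature.

\begin{corollary}\label{cor:sq}
Let $\Theta$ be finite, and suppose $1/B\le L_\theta\le\Gamma\le B$. Let $d\ge2$ and $q\ge\gamma^{-d}$. Suppose that no randomized algorithm with $q$ queries of tolerance $\gamma$ distinguishes $Q$ from every $P_\theta$ with probability $2/3$. Then some prior makes the problem $(m,d)$-hard for all $m\le1/(4\Gamma\gamma)$. In particular, Theorem~\ref{thm:main} applies to any program that satisfies its remaining hypotheses for every $\theta$.
\end{corollary}

\begin{proof}
Say that $\theta'$ \emph{detects} $\theta$ if $|\chi(\theta,\theta')|>2\Gamma\gamma$. In that case the means of the query $L_{\theta'}/\Gamma$ under $P_\theta$ and $Q$ differ by more than $2\gamma$. If some distribution on $\theta'$ detected every $\theta$ with probability above $2/q$, then $q$ independent queries would succeed with probability at least $1-e^{-2}$.

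By the minimax theorem, there is therefore a prior under which every $\theta'$ detects $\theta$ with probability at most $2/q$. Since $|\chi|\le\Gamma$, we get $\E|\chi|^d\le(2\Gamma\gamma)^d+2\Gamma^d/q\le(4\Gamma\gamma)^d$.
\end{proof}

\begin{remark}
One cannot replace $1/\gamma$ by a higher power. Noisy $k$-XOR is SQ-hard down to tolerance roughly $n^{-k/2}$ \cite{FPV18}, and SoS refutes it with roughly $n^{k/2}$ samples \cite{AOW15}.

Low-degree lower bounds transfer as well. As in \cite{BBHLS21}, the squared norm of the sample-degree-$d$ likelihood ratio is $\sum_{j\le d}\binom mj\E\chi^j$, a sum of nonnegative terms. If it is at most $2^d$ and $d$ is even, then $\E\chi^d\le(2d/m)^d$. The problem is then $(m',d)$-hard for all $m'\le m/(2d)$.
\end{remark}

\subsection{NGCA with Indicator Variables}
Fix a univariate mixture $G=\sum_{j\le r}\alpha_j\cN(\mu_j,\sigma_j^2)$, which describes the clean data along $v$. Fix a law $A$ whose first $k-1$ moments are those of $\cN(0,1)$, and whose density with respect to $\cN(0,1)$ lies in $L^4$. Fix $\tau\in(0,1)$ and a coupling of $A$ and $G$ that disagrees with probability less than $\tau$.

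The \emph{generative model} draws $v$ uniformly from $\{\pm1/\sqrt n\}^n$. Independently for each $u$, it draws $\xi_u\sim\cN(0,\Id_n)$ and a one-hot label $z_u$ with $\Pr[z_{uj}=1]=\alpha_j$. It then forms the clean point
\begin{equation}\label{eq:clean}
x_u'=\xi_u+\sum_jz_{uj}\big(\mu_j+(\sigma_j-1)\ip{\xi_u,v}\big)v .
\end{equation}
With probability $1-1/m$, it obtains $x_u$ by applying the coupling to the $v$-coordinate of $x_u'$. Otherwise $x_u$ is a fresh standard Gaussian. Finally it sets $w_u=\mathbf 1[x_u=x_u']$.

Fix also $\eps\in(0,1/2)$ and an integer $t\ge1$, and let $h_j$ be the Hermite polynomials. Consider the program in $(v,w,z,\xi,x')$ with the following constraints.
\begin{enumerate}
\item (Structure) Equation \eqref{eq:clean}, $v_i^2=1/n$, $z_{uj}^2=z_{uj}$ and $\sum_jz_{uj}=1$.
\item (Indicators) $w_u^2=w_u$, $w_u(x_u-x_u')=0$ and $\sum_uw_u\ge(1-\tau)m$.
\item (Soft NGCA constraints) $\big|\frac1m\sum_uh_j(\ip{x_u,v})-\E_Ah_j\big|\le n^\eps/\sqrt m$ for $j\le t$.
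\item (Tests) $H_0(v,w,z,\xi,x')\preceq\Id$. Here $H_0$ is any symmetric polynomial matrix of degree at most $t$, with size and coefficient norms at most $n^t$, such that $\|H_0\|\le1/2$ with probability at least $1-\exp(-n^\eps)$ in the generative model.
\end{enumerate}
The inequalities are encoded by slack matrices as in Section~\ref{sec:prelim}.

The tests include certifiable moment bounds on the standardized clean points. Indeed, let $h(\xi)$ list the orthonormal Hermite polynomials of degree at most $j$. The matrix $\frac1m\sum_uh(\xi_u)h(\xi_u)^\top-\Id$ is a valid test when $m\ge n^{j+2\eps}$ and $t$ is large. This follows from the matrix Bernstein inequality after truncating to $\|\xi_u\|^2\le2n$.

\begin{corollary}\label{cor:ngca}
Let $n\le m\le n^{(1-\eps)k/2}$. With probability $1-o(1)$ over $m$ samples from $\cN(0,\Id_n)$, this program has a pseudo-expectation of degree $\lfloor n^{\eps/(19(t+1))}\rfloor$.
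\end{corollary}

\begin{proof}
Let $d=\lfloor n^{\eps/(t+1)}\rfloor$, let $D$ be the stated degree, and let $B$ be a large enough constant power of $n$. For large $n$ we have $d\ge C(D\log B)^{18}$.

\emph{Hardness.} The alternatives are $(1-1/m)P_v^A+(1/m)\cN(0,\Id_n)$, so the problem is $B$-regular. Let $\hat L_j$ be the normalized Hermite coefficients of the univariate likelihood ratio. As in \cite{DKS17},
\[
\chi(v,v')=\sum_{j\ge k}\hat L_j^2\ip{v,v'}^j=O(|\ip{v,v'}|^k).
\]
By Khintchine's inequality, $\|\chi\|_d=O((kd/n)^{k/2})$. This is at most $1/m$, because $d\le n^{\eps/2}$.

\emph{Witness.} Given $(v,x_u)$, use $\omega_u$ to draw $(z_u,\xi_u)$ from its conditional law in the generative model. Reset $\xi_u$ to $0$ if $\|\xi_u\|>n$. Define $x_u'$ by \eqref{eq:clean} and set $w_u=\mathbf 1[x_u=x_u']$. Include also the coordinates of $x_u\mathbf 1[\|x_u\|\le n]$, and use these in place of $x_u$ in the soft constraints.

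This witness is bounded by $B$, and all the equations in items 1 and 2 hold on $\cW_x$. Under the planted model, truncation occurs with probability $e^{-\Omega(n^2)}$. Under the null, all $\|x_u\|\le n$ with probability $1-o(1)$, and then the identities force the copies to equal the data.

\emph{Margins.} Under the planted model, Hoeffding's inequality gives $\frac1{\tau m}\sum_u(1-w_u)\le1-\Omega(1)$ except with probability $e^{-\Omega(m)}$. By Cauchy--Schwarz and Gaussian hypercontractivity, $h_j(\ip{x_u,v})$ has $L^{2d}$ norm $O(d^{t/2})$. The Marcinkiewicz--Zygmund inequality then shows that each deviation in item 3 has $L^{2d}$ norm
\[
O\big(d^{(t+1)/2}/\sqrt m\big)=O\big(n^{\eps/2}/\sqrt m\big).
\]
So it exceeds $n^\eps/(2\sqrt m)$ with probability at most $4^{-d}$. Item 4 has a margin by assumption. Collect the normalized constraints in a block diagonal $H$, and apply Theorem~\ref{thm:main}.
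\end{proof}

\begin{remark}
Suppose the $k$-th moment of $A$ is not Gaussian, $t\ge k+2$ and $m/n\to\infty$. Then with high probability the program has no real solution on null data. Indeed, all projections of the sample are uniformly close to $\cN(0,1)$ in Kolmogorov distance. A bounded higher even moment then forces the $k$-th moment to be nearly Gaussian, which contradicts item 3. So the corollary exhibits a failure of SoS to refute an unsatisfiable system.
\end{remark}

Table~\ref{tab} follows from the distributions of \cite{DKS17,DKS18,DKS19}, as collected in \cite[Section 9]{DKPP24}. Each is dominated by a finite combination of Gaussian densities of variance below $4/3$, so the $L^4$ condition holds. For the first and third rows we use the constructions with contamination $\tau/2$.
\begin{itemize}
\item For robust mean estimation, $G=\cN(\Omega(\sqrt\tau),2/3)$ and $k=4$.
\item For list decoding, $G=\cN(\Omega_j(\alpha^{-1/j}),1)$, $A\ge2\alpha G$, $\tau=1-\alpha$ and $k=j+1$, for small $\alpha$.
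\item For robust covariance estimation, $G=\cN(0,\sigma^2)$ with $\sigma^2\le1/5$, and $k=4$, for small $\tau$.
\item For mixtures, $A=G$ is the mixture of $r$ parallel pancakes, $k=2r$, and $\tau>0$ is arbitrary.
\end{itemize}

\subsection{Arbitrary Circuit Encodings}
The last application illustrates Example 2. Let $q\le n^{O(1)}$ be prime, and let $(a_u,b_u)$ be $m\le n^{O(1)}$ uniform elements of $\mathbb Z_q^n\times\mathbb Z_q$. Fix any polynomial-size Boolean circuit that accepts $(\theta,a,b)$ whenever $b=\ip{a,\theta}$. For Learning with Errors, it would check that $b-\ip{a,\theta}$ is small.

\begin{corollary}
Consider the program with a variable for each bit of $\theta$ and for each gate of the circuit on each sample, asserting that at most $n$ samples are rejected. With probability $1-o(1)$ it has a pseudo-expectation of degree $n^{\Omega(1)}$.
\end{corollary}

\begin{proof}
Take $\theta$ uniform and $L_\theta(a,b)=1/m+(1-1/m)\,q\,\mathbf 1[b=\ip{a,\theta}]$. Then $\chi(\theta,\theta')=0$ for $\theta\ne\theta'$. Hence $\E|\chi|^d\le q^{d-n}\le m^{-d}$ for $d=\lfloor\sqrt n\rfloor$ and large $n$. The gate values form a local witness. On planted data, more than $n/2$ samples are rejected with probability at most $1/\lceil n/2\rceil!$. Apply Theorem~\ref{thm:main} with $H$ equal to the number of rejections divided by $n$.
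\end{proof}

\end{document}
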